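# The Price of Learning Side Information in Policy Adaptation under Exchangeable Environmental Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Side information relating a source and a target Markov Decision Process (MDP) can improve policies learned from few target samples, but it is usually assumed to be given. We determine when it can be learned from those same samples. In our model, the shift reweights a bounded number of outcomes at each state-action pair, the pairs fall into known types of size at least $M$, and $n$ transitions are observed per pair. The benchmark is an oracle that knows every target transition law, but not which pair of a type carries which law. Performance is averaged over this assignment. Let $H$ be the effective horizon and let $D\asymp\min\{n,\sqrt{n\log M}\}$. For the non-robust objective with $H\ge16$, the minimax loss against the oracle is $\exp(-\Theta(D/\sqrt H))$, up to an additive $M^{-\Omega(1)}$ and factors polynomial in $n$, $H$ and a reachability coefficient of the source. In large environments, about $\sqrt H$ samples per pair thus replace all such side information, and substantially fewer do not. For the total-variation robust objective, with a fail state, fixed problem parameters and $n$ at most a small power of $M$, the minimax loss is instead $\Theta(1/D)$. One maximum likelihood procedure attains both rates.

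## 1 Introduction

A policy trained in one environment often has to be deployed in another, from which little data is available. Robust MDPs protect against this mismatch by optimizing over a set of transition kernels (Iyengar, 2005), at the cost of conservatism when the shift is large.

Anonymous (n.d.) proposed to estimate the target kernel first and to plan around the estimate. Their Information-Based Estimator (IBE) maximizes the likelihood at each state-action pair subject to side information: a bound on the distance, density ratio or moment difference between source and target. They prove consistency, report empirical gains, and leave finite-sample guarantees open. In their experiments, the bounds are computed from the true target.

This raises a more basic question. How much does side information tell the learner that the data do not? A few samples say little about any one pair. However, the relation between the two environments is visible at many pairs at once.

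We answer this question for side information that does not single out individual pairs within a type. The most informative such knowledge is the list of all target transition laws with their locations removed, which we call the *shift profile*. We compare a learner that is not given the profile with the best algorithm that is. Throughout, the shift reweights at most $m$ outcome classes per pair, with $m$ fixed, and performance is averaged over rearrangements of the shift within types.

**Summary of Contributions:**

1. **We determine the non-robust price of not knowing the profile.** For sources of polynomially bounded reach and $\varepsilon$ small, the number of samples per pair needed to come within $\varepsilon$ of the oracle has order
$$\sqrt H\log(1/\varepsilon)+\frac{H\log^2(1/\varepsilon)}{\log M},$$
up to replacing $1/\varepsilon$ by $H/\varepsilon$. This requires $H\ge16$ and $M$ at least a fixed power of $H/\varepsilon$. In a long-horizon regime we also find the exact constant in the error exponent (Theorem 2 and Corollary 3).

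2. **We bound the number of samples that the profile can save, with no assumption on reach.** For a fixed number of actions and $M\to\infty$, an additional $\lceil\frac12\sqrt H\log(8H^2/\varepsilon)\rceil$ samples per pair replace the oracle up to error $\varepsilon$ (Theorem 4).

3. **We show that side information is far more valuable for robust policies.** With a fail state and fixed problem parameters, the threshold becomes $1/\varepsilon+1/(\varepsilon^2\log M)$, as long as this is at most a small power of $M$ (Theorem 5). The dependence on $1/\varepsilon$ changes from polylogarithmic to polynomial.

Section 2 reviews earlier work, Section 3 sets up the problem, and Section 4 presents the method and results. Notation is collected in Appendix A, and all proofs are in Appendix B.

## 2 Related Work

**Transfer with side information.** Awad et al. (2026) develop the IBE further and give a bound of order $\sqrt{d_0/n}$ when a $d_0$-dimensional model of the shift is supplied. Qu et al. (2024) and Lyu et al. (2025) study shifted data and predicted kernels of unknown quality. These works compare with the optimal target policy. Without further structure, that benchmark requires $\tilde\Theta(H/\varepsilon^2)$ samples per pair in our normalization (Azar et al., 2013; Li et al., 2020). Our benchmark isolates the contribution of the side information and remains meaningful for $n\ll H$.

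**Empirical Bayes.** The permutation oracle comes from compound decision theory (Robbins, 1951; Hannan & Robbins, 1955; Greenshtein & Ritov, 2009), and our estimator is that of Kiefer & Wolfowitz (1956). Gupta & Rusmevichientong (2021) and Gupta & Kallus (2022) pool data in single-stage optimization. Simchowitz et al. (2021) bound the effect of a misspecified prior on sequential decisions through its total variation error. Here the prior is not identifiable, and a policy may use the same transition many more than $n$ times.

**Populations of parameters.** The closest statistical results are those of Tian et al. (2017) and Vinayak et al. (2019). They estimate a distribution of coin biases in Wasserstein distance, at rates $1/n$ and $1/\sqrt{n\log M}$. The scale $D$, and the analysis through Bernstein coefficients, come from their work. We need to control the posterior after each possible observation, and then the values of policies chosen from those observations. Our lower bounds use the moment-matching idea of Lepski et al. (1999) and Cai & Low (2011).

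**Robust RL.** Shi et al. (2023) show that total-variation robust MDPs are no harder to learn than standard MDPs in the minimax sense. We find the opposite ordering for learning the side information. The fail-state assumption follows Panaganti et al. (2022).

## 3 Preliminaries and Problem Formulation

**MDPs and robust MDPs.** The state and action spaces $\mathcal S,\mathcal A$ are finite. The rewards $r\in[0,1]$, discount $\gamma\in(0,1)$ and initial distribution $\rho$ are known, and $H=1/(1-\gamma)$. Policies are stationary and may be randomized. For $R\in[0,1)$, let $V^\pi_R$ be the worst-case value over the $(s,a)$-rectangular total variation (TV) ball of radius $R$ around the target kernel, where TV is half the $\ell_1$ distance. The objective is
$$J^\pi=(1-\gamma)\sum_s\rho(s)V_R^\pi(s)\in[0,1].$$
The non-robust setting is $R=0$. When $R>0$, we assume a *fail state*, which is absorbing and has zero reward under every action.

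**Environment shift.** The source kernel $\mathsf P_{\rm s}$ is known. For each pair $x=(s,a)$, the support of $\mathsf P_{\rm s}^x$ is partitioned into at most $m$ known classes $E_{x,i}$, where $m\ge2$. The target reweights these classes arbitrarily:
$$\mathsf P_{\rm t}^x=\sum_i\theta_{x,i}\,\mathsf P_{\rm s}^x(\cdot\mid E_{x,i}).$$
If each pair has at most $m$ successors, singleton classes allow every target that is absolutely continuous with respect to the source. The kernels in Tables 3 and 4 of Anonymous (n.d.) have this form with three classes.

Pairs with one class do not shift. The other pairs form a set $\mathcal X$, partitioned into known *types* of size at least $M\ge4$. Pairs of one type have the same number of classes, and their weights lie in a simplex $\Delta$. A natural choice is to group pairs with equal source weights.

**Reach.** Let $T_x$ be the first time that pair $x$ is used. Under policy $\pi$ and weights $\theta$, put $w_x^\pi(\theta)=\mathbb E\gamma^{T_x}$. The source has *reach at most* $\kappa\ge1$ if
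$$\sum_{x\in\mathcal X}\bar w_x\le\kappa,\qquad \bar w_x=\sup_{\pi,\theta}w_x^\pi(\theta).$$
For example, consider a planar grid where each class is a nearest-neighbor move or a uniform jump to at least half of the states. Splitting a path at its last jump gives $\bar w_{(s,a)}\le\sum_{s'}(\rho(s')+2H/|\mathcal S|)\gamma^{\mathrm{dist}(s',s)}$. Hence $\kappa=O(|\mathcal A|H^3)$, whatever the size of the grid.

**Data.** We observe $n\ge1$ independent target transitions from each pair. The vector of class counts is sufficient, so we treat it as the data. Write $b_k(\theta)$ for the multinomial probability of the count vector $k$.

**Problem Formulation.** The *profile* is $G=(G_\tau)$, where $G_\tau$ is the empirical distribution of $(\theta_x)_{x\in\tau}$. Under $\mathbb E_G$, the weight vectors of each type are assigned to its pairs uniformly at random, and the data are then drawn. The oracle value is
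$$O_n(G)=\max_\psi\mathbb E_GJ^{\psi(\text{data})}(\theta),$$
where the rule $\psi$ may depend on $G$. The *price of not knowing the profile* is
$$\mathcal E_R(n)=\sup_{\text{source}}\ \inf_{\hat\pi}\ \sup_G\ \big[O_n(G)-\mathbb E_GJ^{\hat\pi}(\theta)\big].\tag{1}$$
Sources range over all those with parameters $(\gamma,m,\kappa,M)$. The learner $\hat\pi$ knows the source, classes and types, but not $G$.

**Remark 1.** When pairs of a type share their source weights, the tightest type-wide distance and density-ratio bounds are functions of $G$. The oracle can therefore run the IBE with these bounds, or with any other constraints determined by $G$. By averaging over $G$, our upper bounds cover every random shift that is exchangeable within types. If all pairs of a type shift identically, no averaging occurs and the oracle knows the target. In general some averaging is needed, since a rule could otherwise hard-code the optimal policy for one arrangement.

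Throughout, $C,c>0$ denote constants depending only on $m$, unless indicated otherwise.

## 4 Main Approach: Learning the Side Information from Target Data

### 4.1 Motivation

With $n$ samples per pair, pooling reveals at most $n$ moments of the profile. With only $M$ pairs, fewer may be usable. What matters is how well the value of a policy, as a function of one transition law, is approximated by polynomials of the usable degree.

For $R=0$, this function is a ratio of affine functions. Its pole may lie within $1/H$ of the simplex, but polynomials of degree about $\sqrt H$ already resolve such a pole. For $R>0$, the adversary creates kinks inside the simplex, and approximation is much slower.

### 4.2 Profile-Based Estimation Approach

**Algorithm 1.** The input includes a number $0\le n'\le n$, equal to $n$ except in Theorem 4.

1. For each type $\tau$, use the full count vectors $K_x$ to compute
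$$\hat G_\tau\in\arg\max_{G'}\sum_{x\in\tau}\log\int b_{K_x}\,dG',$$
over all distributions $G'$ on $\Delta$. Ties are broken using only the histogram of the count vectors.
2. Let $k_x$ be the count vector of the first $n'$ samples at $x$. Form the posterior $\hat G_{k_x}\propto b_{k_x}\hat G_\tau$.
3. Return a policy $\hat\pi$ maximizing $\hat J(\pi)=\int J^\pi(\theta)\prod_x\hat G_{k_x}(d\theta_x)$.

To define the usable degree, let
$$I(t)=\sup_{u\ge0}\,(tu-\log\cosh u),\qquad D=D(n,M)=\max\{l\in[0,n]:2nI(l/n)\le\log M\}.$$
On $[0,1]$ we have $I(t)=\sum_{j\ge1}t^{2j}/(2j(2j-1))$, so $I(t)/t^2$ increases from $1/2$ to $\log2$. Consequently,
$$1\le\min\{n,\sqrt{n\log_4M}\}\le D\le\min\{n,\sqrt{n\log M}\}.\tag{2}$$
We use the complex neighborhoods $\Omega_u=\{z:\sum_iz_i=1,\ \sum_i|z_i|\le\cosh u\}$ of the simplex.

**Theorem 1.** *For every profile, every type $\tau$ and every $0<u\le D/(2n)$,*
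$$\mathbb E_G\sup_F\Big|\int F\,d(G_\tau-\hat G_\tau)\Big|\le(2n)^Cu^{-1}e^{-uD}.$$
*The supremum is over functions that are holomorphic near $\Omega_u$, bounded by one on $\Omega_u$, and real on $\Delta$.*

Thus the fitted profile integrates analytic functions accurately, although it need not converge to the true profile as $M$ grows.

### 4.3 Effectiveness in the Non-Robust Setting

Define
$$q=\frac{1-H^{-1/2}}{1+H^{-1/2}},\qquad D^+=D(n,8n^3M).$$
The series for $\log(1/q)$ gives $2/\sqrt H\le\log(1/q)\le2/(\gamma\sqrt H)$.

**Theorem 2.** *Let $R=0$ and $H\ge16$, and put $\eta=\min\{1/2,\,2n/(D\sqrt H)\}$. Then*
$$c\,q^{D^+}-M^{-1/2}\ \le\ \mathcal E_0(n)\ \le\ \kappa(nH)^C\Big[e^{-(2-\eta)D/\sqrt H}+M^{-1/(m+2)}\Big].\tag{3}$$
*Algorithm 1 attains the upper bound. The lower bound holds even against an oracle that receives no samples.*

In the upper bound, the learner and the oracle see exactly the same data. The lower bound shows that, for large $M$, the profile can be worth a constant fraction of the total return as long as $D^+=O(\sqrt H)$.

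**Corollary 3.** *Fix $m$, and let $R=0$ and $H\ge16$.*

*a) If $H\to\infty$, $n=o(H\log M)$ and $\log(\kappa nH)=o(D/\sqrt H)$, then*
$$\mathcal E_0(n)=\exp\big(-(2+o(1))D/\sqrt H\big).$$

*b) There are $C_1,c_1>0$, depending only on $m$, with the following property. Let $0<\varepsilon\le c_1$, put $\ell=\log(\kappa H/\varepsilon)$ and $\ell_0=\log(1/\varepsilon)$, and suppose $\log M\ge C_1\ell$. Then*
$$\mathcal E_0(n)\le\varepsilon\quad\text{for }n=\Big\lceil C_1\Big(\sqrt H\,\ell+\frac{H\ell^2}{\log M}\Big)\Big\rceil,$$
$$\mathcal E_0(n)>\varepsilon\quad\text{for all }n\le c_1\Big(\sqrt H\,\ell_0+\frac{H\ell_0^2}{\log M}\Big).$$

The factor $\kappa$ enters because a policy can seek out pairs with unusual observations. In the limit of large types, it disappears if the learner has a few more samples than the oracle.

**Theorem 4.** *Let $R=0$. Fix $\gamma$, $m$, $|\mathcal A|$ and integers $n'\ge0$, $j\ge1$. Run Algorithm 1 with $n=n'+j$. Then, with no restriction on reach,*
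$$\limsup_{M\to\infty}\ \sup_{\text{source},\,G}\ \big[O_{n'}(G)-\mathbb E_GJ^{\hat\pi}\big]\le8H^2q^{\,j}.$$
*For $n'=0$, $H\ge16$ and $|\mathcal A|=2$, no learner makes the left side smaller than $c\,q^{\,j}$.*

The upper bound does not depend on $n'$, and the base $q$ cannot be improved.

**Remark 2.** Estimating each pair separately does not achieve these rates, even with exact constraints. In the non-robust instance of Appendix B.3, take source weights $t_i=1-1/(2H)$, target weights $t_i=\gamma$, and $\mu=0.7$, with $H\ge16$. The tightest distance and ratio constraints both allow $t_i=1$. For $n\le H/10$, each pair shows no exit with probability at least $0.9$, and the IBE then returns $t_i=1$. As $M\to\infty$, planning with the IBE selects the wrong initial action and loses $\gamma(0.7-1/(1+\gamma))>1/6$.

### 4.4 Effectiveness in the Robust Setting

**Theorem 5.** *Let $0<R<1$, and consider sources with a fail state. There are $c_{\gamma,R}>0$ and $M_R$ such that, for $M\ge M_R$ and $1\le n\le M^c$,*
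$$\frac{c_{\gamma,R}}{D}\ \le\ \mathcal E_R(n)\ \le\ \frac{C\kappa H}{D}.$$
*Algorithm 1 attains the upper bound.*

Fix $H\ge16$, $m$ and $\kappa$, and let $M\to\infty$. Theorems 2 and 5 show that the price decays exponentially in $n$ at $R=0$, but only as $1/n$ at every fixed $R\in(0,1)$.

## 5 Conclusion and Future Work

We determined when the relation between source and target can be learned from the target data, for shifts that are exchangeable within types. The threshold is polylogarithmic in the accuracy for non-robust policies and polynomial for robust ones.

Several limits remain. Our results are statistical, and we do not claim that the planning step is efficient. The prefactor in (3) grows exponentially with $m$, and the dependence on $\kappa$ and the horizon dependence in Theorem 5 are not shown to be sharp. The lower bounds concern the full profile, so a particular constraint may be worth less. Side information about individual pairs lies outside the benchmark.

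## References

Anonymous. Robust policy adaptation in Markov decision processes under environmental shift. Manuscript under review, n.d.

A. S. Awad, S. Ahmed, Y. Wang, and G. K. Atia. Robust transfer learning with side information. arXiv:2603.07921, 2026.

M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91, 2013.

M. Baran. Siciak's extremal function of convex sets in $\mathbb C^N$. *Ann. Polon. Math.*, 48, 1988.

T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 39, 2011.

E. Greenshtein and Y. Ritov. Asymptotic efficiency of simple decisions for the compound decision problem. *IMS Lecture Notes Monogr. Ser.*, 57, 2009.

V. Gupta and N. Kallus. Data pooling in stochastic optimization. *Management Science*, 68, 2022.

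V. Gupta and P. Rusmevichientong. Small-data, large-scale linear optimization with uncertain objectives. *Management Science*, 67, 2021.

J. F. Hannan and H. Robbins. Asymptotic solutions of the compound decision problem for two completely specified distributions. *Ann. Math. Statist.*, 26, 1955.

G. N. Iyengar. Robust dynamic programming. *Math. Oper. Res.*, 30, 2005.

J. Kiefer and J. Wolfowitz. Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.*, 27, 1956.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113, 1999.

G. Li, Y. Wei, Y. Chi, Y. Gu, and Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. *NeurIPS*, 2020.

L. Lyu, J. Jiang, and W. C. Cheung. Efficiently solving discounted MDPs with predictions on transition matrices. arXiv:2502.15345, 2025.

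D. J. Newman and H. S. Shapiro. Jackson's theorem in higher dimensions. In *On Approximation Theory*, 1964.

K. Panaganti, Z. Xu, D. Kalathil, and M. Ghavamzadeh. Robust reinforcement learning using offline data. *NeurIPS*, 2022.

C. Qu, L. Shi, K. Panaganti, P. You, and A. Wierman. Hybrid transfer reinforcement learning: Provable sample efficiency from shifted-dynamics data. arXiv:2411.03810, 2024.

H. Robbins. Asymptotically subminimax solutions of compound statistical decision problems. *Second Berkeley Symposium*, 1951.

L. Shi, G. Li, Y. Wei, Y. Chen, M. Geist, and Y. Chi. The curious price of distributional robustness in reinforcement learning with a generative model. *NeurIPS*, 2023.

M. Simchowitz et al. Bayesian decision-making under misspecified priors with applications to meta-learning. *NeurIPS*, 2021.

K. Tian, W. Kong, and G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.

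R. K. Vinayak, W. Kong, G. Valiant, and S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.

## A Notation

When one type is fixed, we omit its index and write $m$ for its number of classes.

| Notation | Description |
|---|---|
| $M_\tau\ge M$ | Size of the type |
| $Q=(n+1)^m$ | Upper bound on the number of count vectors |
| $\nu=G-\hat G$ | Estimation error, with $\nu(F)=\int F\,d\nu$ |
| $p(k),\hat p(k),\bar p(k)$ | $G(b_k)$, $\hat G(b_k)$ and the observed frequency of $k$ |
| $\delta$ | $\lVert p-\hat p\rVert_1$, for count vectors of $n$ samples |
| $G_k,\hat G_k$ | $b_kG/p(k)$ and $b_k\hat G/\hat p(k)$, or any distribution if the denominator vanishes |
| $\lVert g\rVert$ | Supremum norm on $\Delta$ |

For $\zeta\in[0,\infty)^{\mathcal X}$, put $\|\zeta\|_w=\sup_{\pi,\theta}\sum_xw_x^\pi(\theta)\zeta_x$. Different pairs have different first-use times. Therefore
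$$\|\zeta\|_w\le H\max_x\zeta_x,\qquad\text{and for random }\zeta,\quad\mathbb E\|\zeta\|_w\le\kappa\max_x\mathbb E\zeta_x.\tag{4}$$

## B Proofs

### B.1 Proof of Theorem 1

For orthonormal $e,e'\in\mathbb R^m$, consider the curve
$$\Theta_i(\varphi)=\big(e_i\cos(\varphi/2)+e'_i\sin(\varphi/2)\big)^2.\tag{5}$$
Its coordinates are trigonometric polynomials of degree one and sum to one. It lies in $\Delta$ for real $\varphi$, and $\|\Theta(\varphi)\|_1=\cosh(\operatorname{Im}\varphi)$ for complex $\varphi$.

**Lemma 6.** *If $g$ is a polynomial of degree at most $l$, then $|g|\le e^{lu}\|g\|$ on $\Omega_u$. If also $l\le n$, then*
$$|\nu(g)|\le Q\,e^{nI(l/n)}\,\delta\,\|g\|.$$

The first assertion is known from the extremal function of the simplex (Baran, 1988). We include a short proof.

*Proof.* Given $z\in\Omega_u$, write $\|z\|_1=\cosh u'$ with $0\le u'\le u$, and choose $y_i$ with $y_i^2=z_i$. Since $\sum_iy_i^2=1$, the vectors $\operatorname{Re}y$ and $\operatorname{Im}y$ are orthogonal, with lengths $\cosh(u'/2)$ and $\sinh(u'/2)$. Thus $z=\Theta(\mathrm iu')$ for a curve (5). The function $g\circ\Theta$ is a trigonometric polynomial of degree at most $l$, bounded by $\|g\|$ on the real line. The maximum principle gives the first assertion.

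For the second, homogenize $g$:
$$P(z)=\Big(\sum_iz_i\Big)^ng\Big(z\Big/\sum_iz_i\Big)=\sum_kc_kb_k(z).$$
If $\|z\|_1=1$ and $|\sum_iz_i|=1/\cosh u$, the first assertion gives
$$|P(z)|\le e^{lu}(\cosh u)^{-n}\|g\|\le e^{nI(l/n)}\|g\|.$$
By continuity, the last bound holds whenever $\|z\|_1=1$. Cauchy's estimate on the torus $|z_i|=k_i/n$ bounds $|c_k|b_k(k/n)$ by the same quantity. Since $k$ is a mode of the multinomial law with parameter $k/n$, we have $b_k(k/n)\ge1/Q$. Finally, $|\nu(g)|\le\delta\max_k|c_k|$. $\square$

The next lemma is a quantitative form of the classical Bernstein–Walsh theorem.

**Lemma 7.** *For $F$ as in Theorem 1 and every integer $l\ge0$, there is a polynomial $g_l$ of degree at most $l$ with*
$$\|F-g_l\|\le4u^{-1}(2l+1)^{m/2}e^{-ul}.$$

*Proof.* Put $\tilde F(y)=F(y_1^2,\dots,y_m^2)$ on the unit sphere, equipped with its uniform probability measure. Let $\mathcal K$ be the kernel of the orthogonal projection onto polynomials of degree at most $2l$. By orthogonal invariance, $\int\mathcal K(y,y')^2dy'=\mathcal K(y,y)$ equals the dimension of this space. Hence $\int|\mathcal K(y,y')|dy'\le(2l+1)^{m/2}$. The projection of $\tilde F$ is even in each coordinate, so it equals $g_l(y_1^2,\dots,y_m^2)$ with $\deg g_l\le l$.

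Fix $y$. Let $A(\varphi)$ be the average of $F(\Theta(\varphi))$ over unit vectors $e'\perp y$, with $e=y$. This function is even, $2\pi$-periodic, holomorphic, and bounded by one for $|\operatorname{Im}\varphi|\le u$. Its Fourier truncation $A_l$ therefore satisfies $|A-A_l|\le2e^{-ul}/u$ on the real line.

Regard $A$ and $A_l$ as functions of $y'$ through $\cos\varphi=2(y\cdot y')^2-1$. Then $A_l$ is a polynomial of degree at most $2l$, so $\mathcal K$ reproduces it. Moreover, $\mathcal K(y,\cdot)$ is invariant under orthogonal maps fixing $y$, so its integrals against $\tilde F$ and $A$ agree. Since $A(0)=\tilde F(y)$, the projection error at $y$ is at most $(1+(2l+1)^{m/2})\cdot2e^{-ul}/u$. $\square$

*Proof of Theorem 1.* Indexed by the fixed list of weight vectors, the count vectors are independent. Thus $\mathbb E\bar p(k)=p(k)$ and $\operatorname{Var}\bar p(k)\le p(k)/M$, which gives $\mathbb E\chi^2(\bar p\|p)\le Q/M$. Maximum likelihood gives
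$$\mathrm{KL}(\bar p\|\hat p)\le\mathrm{KL}(\bar p\|p)\le\chi^2(\bar p\|p).$$
By the Cauchy–Schwarz and Pinsker inequalities,
$$\mathbb E\|\bar p-p\|_1\le\sqrt{Q/M},\qquad\mathbb E\delta\le\sqrt{8Q/M}.\tag{6}$$
The first bound also holds for counts of the first $n'$ samples.

Let $d=\lfloor D\rfloor$ and write $F=(F-g_d)+g_0+\sum_{l=1}^d(g_l-g_{l-1})$. We have $\nu(g_0)=0$ and $u\le1/2$. Lemmas 6 and 7 give, uniformly in $F$,
$$|\nu(F)|\le(2n)^Cu^{-1}\Big[e^{-ud}+\delta\max_{0\le l\le d}e^{nI(l/n)-ul}\Big].$$
The exponent is convex in $l$, so the maximum is at most $1+\sqrt M e^{-ud}$. By (2), $uD\le D^2/(2n)\le\frac12\log M$, and so $1\le\sqrt Me^{-uD}$. Taking expectations and using (6) finishes the proof. $\square$

### B.2 From Estimation to Policy Performance

Let $\mathcal F_0$ consist of the functions
$$f(\theta)=\frac{\theta\cdot\alpha}{1-\theta\cdot h},\qquad0\le h_i\le\gamma,\quad0\le\alpha_i\le1-h_i.$$
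They take values in $[0,1]$ on $\Delta$. For $R>0$, let $\mathcal F_R$ consist of the functions $\Delta\to[0,1]$ that are 1-Lipschitz in TV.

**Lemma 8.** *Fix a stationary policy $\pi$.*

*a) If $\zeta_x=\|\theta_x-\theta'_x\|_{TV}$, then $|J^\pi(\theta)-J^\pi(\theta')|\le H\|\zeta\|_w$.*

*b) If $R=0$ and all weights except $\theta_x$ are fixed, then $J^\pi=\text{const}+w_x^\pi f(\theta_x)$ for some $f\in\mathcal F_0$. The coefficient $w_x^\pi$ does not depend on $\theta_x$.*

*Proof.* a) Let $v,v'$ be the two value functions multiplied by $1-\gamma$. If $R>0$, both vanish at the fail state. By TV duality (Iyengar, 2005; Shi et al., 2023), the worst-case expectation of $v$ around a distribution $P$ is
$$\sigma_P(v)=\max_{0\le t\le1}\{P\min(v,t)-Rt\}.$$
This also holds for $R=0$. It follows that $\sigma_P(v)-\sigma_{P'}(v')\le P(v-v')_++\|P-P'\|_{TV}$. The Bellman equations give
$$(v-v')_+(s)\le\gamma\sum_a\pi(a|s)\big[\mathsf P_\theta^{s,a}(v-v')_++\zeta_{s,a}\big],$$
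with $\zeta=0$ outside $\mathcal X$. Iterate this inequality. The expected discounted number of uses of $x$ is at most $Hw_x^\pi(\theta)$, so $J^\pi(\theta)-J^\pi(\theta')\le H\|\zeta\|_w$. Now exchange $\theta$ and $\theta'$.

b) Nothing before $T_x$ depends on $\theta_x$. Let $f$ be the normalized value starting from pair $x$. Condition on its first outcome lying in class $i$. Let $h_i$ be the expected discount at the next use of $x$, and $\alpha_i$ the expected normalized reward before that use. These numbers do not depend on $\theta_x$ and satisfy the stated bounds. The Markov property gives $f=\theta_x\cdot\alpha+(\theta_x\cdot h)f$. $\square$

Define $e(k)=\sup_{f\in\mathcal F_R}|G_k(f)-\hat G_k(f)|\le1$ and $e_x=e(k_x)$, using the type of $x$.

**Lemma 9.** *There is a random $\zeta\in[0,1]^{\mathcal X}$ with $\mathbb E\zeta_x\le C\sqrt Q\,M^{-1/(m+1)}$ such that Algorithm 1 satisfies*
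$$O_{n'}(G)-\mathbb E_GJ^{\hat\pi}\le2H\,\mathbb E\|\zeta\|_w+\begin{cases}2\,\mathbb E\|e\|_w,&R=0,\\2H\kappa\max_x\mathbb Ee_x,&R>0.\end{cases}$$

*Proof.* **Step 1: coupling with independent weights.** Let $\mathcal G$ be generated by $(k_x)_x$ and the type-wise histograms of $(K_x)_x$. Both $\hat\pi$ and an optimal oracle policy are $\mathcal G$-measurable. Call a set of all pairs with the same type and the same $k_x$ a *cell*. Permuting weights and data within cells preserves these observations. Hence, given $\mathcal G$, the law of $\theta$ is invariant under such permutations.

Partition $\Delta$ into $B\le C\omega^{-(m-1)}$ bins of TV diameter at most $\omega=M^{-1/(m+1)}$. Given $\mathcal G$, draw $\theta''\sim\bigotimes_xG_{k_x}$ independently of $\theta$. Within each cell, rearrange $\theta''$ to maximize the number of coordinates that share a bin with the corresponding coordinate of $\theta$. Choose uniformly among the maximizing permutations, and call the result $\theta'$.

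The conditional law of $\theta'$ is invariant within cells, and its multisets within cells are those of $\theta''$. Therefore $\theta'\sim\bigotimes_xG_{k_x}$ given $\mathcal G$. Put $\zeta_x=\|\theta_x-\theta'_x\|_{TV}$.

Within one type, let $N_k$ be the size of cell $k$. Let $N_{kE}$ and $N''_{kE}$ count the coordinates of $\theta$ and $\theta''$ in this cell that lie in bin $E$. The number of unmatched coordinates is $\frac12\sum_{k,E}|N_{kE}-N''_{kE}|$, and
$$\sum_{k,E}|N_{kE}-N''_{kE}|\le\sum_{k,E}|N_{kE}-M_\tau p(k)G_k(E)|+\sum_k|N_k-M_\tau p(k)|+\sum_{k,E}|N''_{kE}-N_kG_k(E)|.$$
Each summand on the right is the deviation of a sum of independent Bernoulli variables from its mean, conditionally on $\mathcal G$ in the last sum. By Cauchy–Schwarz, each of the three sums has expectation at most $\sqrt{QBM_\tau}$. By symmetry within the type,
$$\mathbb E\zeta_x\le\omega+\tfrac32\sqrt{QB/M}\le C\sqrt Q\,M^{-1/(m+1)}.$$

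Let $\bar J(\pi)=\int J^\pi\,d\bigotimes_xG_{k_x}$. For every $\mathcal G$-measurable policy, Lemma 8a gives $|\mathbb EJ^\pi(\theta)-\mathbb E\bar J(\pi)|\le H\mathbb E\|\zeta\|_w$. Since $\hat\pi$ maximizes $\hat J$, the loss against the oracle is at most
$$2H\,\mathbb E\|\zeta\|_w+2\,\mathbb E\sup_\pi|\bar J(\pi)-\hat J(\pi)|.$$

**Step 2: replacing the posteriors.** For $R=0$, integrate $J^\pi$ against $\bigotimes_x((1-t)G_{k_x}+t\hat G_{k_x})$ and differentiate in $t\in[0,1]$. By Lemma 8b, the derivative is bounded in absolute value by the average of $\sum_xw_x^\pi(\theta)e_x$ under this product measure. Thus $|\bar J(\pi)-\hat J(\pi)|\le\|e\|_w$.

For $R>0$, Lemma 8a shows that $J^\pi$ is $H\bar w_x$-Lipschitz in $\theta_x$. Replacing one factor at a time gives $|\bar J(\pi)-\hat J(\pi)|\le H\sum_x\bar w_xe_x$. $\square$

To bound $e_x$, we use the identity
$$p(k)\big(G_k(f)-\hat G_k(f)\big)=\nu(b_kf)-\nu(b_k)\hat G_k(f).\tag{7}$$
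By symmetry, $\mathbb Ee_x=\mathbb E\sum_k\bar p(k)e(k)$. For $n'=n$, equations (6) and (7) therefore give
$$\mathbb Ee_x\le4\sqrt{Q/M}+\mathbb E\sup\ \nu\Big(\sum_k\pm\,b_kf_k\Big),\tag{8}$$
where the supremum is over all signs and all choices of $f_k\in\mathcal F_R$. On $\Omega_u$ we also have
$$\sum_k|b_k(z)|=\|z\|_1^n\le e^{nu^2/2}.\tag{9}$$

### B.3 The Hard Instances

For $t\in[0,1]$, define
$$f(t)=\frac{1-\gamma}{1-\gamma t},\qquad\beta=\gamma\qquad(R=0),$$
$$f(t)=(t-R)_+,\qquad\beta=\frac{\gamma^2(1-R)(1-\gamma)}{1-\gamma+\gamma R}\qquad(R>0).$$
Let $\hat f_\lambda=\frac1{2\pi}\int_{-\pi}^{\pi}f(\cos^2(\varphi/2))\cos(\lambda\varphi)\,d\varphi$.

**Lemma 10.** *Take integers $l\ge\lfloor D^+\rfloor$ and $d\ge1$, and a real number $\varphi_0$. Put*
$$\xi=\frac12\Big|\sum_{|j|<d}\Big(1-\frac{|j|}d\Big)\hat f_{l+d+j}\cos\big((l+d+j)\varphi_0\big)\Big|.$$
*There is a source with two actions, a fail state, reach at most one, and a single type of $M$ two-class pairs, on which every learner satisfies*
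$$\sup_G\big[O_0(G)-\mathbb E_GJ^{\hat\pi}\big]\ge\beta\Big(\frac\xi4-\frac1{2\sqrt M}\Big).$$

*Proof.* **The MDP.** The states are an initial state $s_0$ with reward zero, an absorbing good state with reward one, a fail state, and $s_1,\dots,s_M$. Any probability not specified below goes to the fail state. Let $\mu\in[0,1]$ be a constant chosen below.

- At $s_0$, action 1 leads to the good state with probability $R$ and to each $s_i$ with probability $(1-R)/M$.
- At $s_0$, action 2 leads to the good state with probability $\mu$ if $R=0$, and $R+\gamma(1-R)\mu$ if $R>0$.
- At $s_i$, action 1 has an unknown weight $t_i$. If $R=0$, it gives reward one and stays at $s_i$ with probability $t_i$. If $R>0$, it gives reward zero and reaches the good state with probability $t_i$.
- At $s_i$, action 2 gives reward zero and fails.

Only the pairs $(s_i,1)$ shift, and their source weights can be any number in $(0,1)$. Each has $\bar w_x\le1/M$.

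When $R>0$, the adversary moves mass $R$, or as much as is available, from the best successors to the fail state. The good state then has normalized value $(1-\gamma)/(1-\gamma+\gamma R)$. In both settings, with optimal continuation, the two actions at $s_0$ have values $\beta\bar f$ and $\beta\mu$, where $\bar f=M^{-1}\sum_if(t_i)$. The profile determines $\bar f$, so $O_0(G)=\beta\max(\bar f,\mu)$.

**Two priors.** Let $W_d(\varphi)=\sum_{|j|<d}(1-|j|/d)e^{\mathrm ij\varphi}\ge0$ be the Fejér kernel. Let $\Lambda_\pm$ be the equal mixture of the uniform law on $[0,1]$ and the law of $\cos^2(\varphi/2)$, where $\varphi$ has density
$$\frac1{2\pi}W_d(\varphi-\varphi_0)\big[1\pm\cos((l+d)(\varphi-\varphi_0))\big].$$
The perturbation has frequencies $\lambda=l+d+j\ge l+1>D^+$, with coefficients $1-|j|/d$. In particular, it integrates to zero. Let $\mu$ be the average of $\Lambda_+(f)$ and $\Lambda_-(f)$. After possibly exchanging the labels, $\Lambda_\pm(f)=\mu\pm\xi$.

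Let $p_\pm$ be the induced laws of one count vector. For $t=\cos^2(\varphi/2)$, we have $|t|+|1-t|=\cosh(\operatorname{Im}\varphi)$. Shifting the contour shows that the absolute values of the $\lambda$-th Fourier coefficients of $b_k(t,1-t)$ sum over $k$ to at most
$$\inf_{u\ge0}e^{-\lambda u}\cosh^nu=e^{-nI(\lambda/n)}.$$
These coefficients vanish for $\lambda>n$. By the definition of $D^+$,
$$\|p_+-p_-\|_1\le n(8n^3M)^{-1/2}.$$
The uniform component gives $p_-(k)\ge1/(2(n+1))$, and so $\chi^2(p_+\|p_-)\le1/(2M)$. If the $t_i$ are drawn independently from $\Lambda_\pm$, Pinsker's inequality puts the two laws of the whole dataset within TV distance $1/2$.

**The loss.** Independent weights are a mixture of uniformly rearranged profiles, so it suffices to bound the average loss under the two priors. Let $Z$ be the probability that the learned policy assigns to action 1 at $s_0$. Its loss is at least $\beta(1-Z)(\bar f-\mu)$, and also at least $\beta Z(\mu-\bar f)$. Use the first bound under $\Lambda_+$ and the second under $\Lambda_-$. Since $\mathbb E|\bar f-\mathbb E\bar f|\le1/(2\sqrt M)$, the average loss is at least
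$$\beta\Big[\frac\xi2\big(\mathbb E_+(1-Z)+\mathbb E_-Z\big)-\frac1{2\sqrt M}\Big]\ge\beta\Big(\frac\xi4-\frac1{2\sqrt M}\Big).\qquad\square$$

### B.4 Proof of Theorem 2

*Upper bound.* Put $u=\min\{2/\sqrt H,D/(2n)\}$. For $z\in\Omega_u$ and $h\in[0,\gamma]^m$, centering $h$ at $\gamma/2$ gives
$$|z\cdot h|\le\frac\gamma2(1+\cosh u)=\gamma\cosh^2(u/2)\le(1-1/H)e^{1/H}\le1-\frac1{2H^2}.$$
Thus every $f\in\mathcal F_0$ is holomorphic near $\Omega_u$ and bounded on $\Omega_u$ by $2H^2\cosh u\le3H^2$. By (8), (9) and Theorem 1, and since $1/u\le\sqrt H+2n$,
$$\mathbb Ee_x\le(nH)^C\big[M^{-1/2}+e^{nu^2/2-uD}\big].$$

If $u=2/\sqrt H$, then $\eta=2n/(D\sqrt H)$ and the exponent equals $-(2-\eta)D/\sqrt H$. Otherwise $D<4n/\sqrt H\le n$, so (2) gives $D^2/n\ge\log_4M$. The exponent is then $-3D^2/(8n)\le-\frac14\log M$. Lemma 9 and (4) now give the upper bound, because $m\ge2$.

*Lower bound.* The Poisson kernel expansion gives
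$$\frac{1-\gamma}{1-\gamma\cos^2(\varphi/2)}=\frac1{\sqrt H}\Big(1+2\sum_{\lambda\ge1}q^\lambda\cos\lambda\varphi\Big),\tag{10}$$
so $\hat f_\lambda=q^\lambda/\sqrt H$. Apply Lemma 10 with $\varphi_0=0$, $l=\lfloor D^+\rfloor$ and $d=\lceil\sqrt H\rceil$. The coefficients $1-|j|/d$ sum to $d$. Hence
$$\xi\ge\frac{d}{2\sqrt H}\,q^{l+2d}\ge c\,q^{D^+}.$$
Since $O_n\ge O_0$ and $15/16\le\beta\le1$, the lower bound follows. $\square$

### B.5 Proof of Corollary 3

a) By (2) and the assumptions, $D/\sqrt H=o(\log M)$ and $\eta\to0$. It also follows that $\log n=o(\log M)$. Monotonicity of $I(t)/t^2$ gives
$$D\le D^+\le D\sqrt{\log(8n^3M)/\log M}=(1+o(1))D.$$
The powers of $M$ in (3) are negligible, the prefactors are $e^{o(D/\sqrt H)}$, and $\log(1/q)=(2+o(1))/\sqrt H$. The two bounds therefore have the stated exponent.

b) For the first choice of $n$, (2) gives $D/\sqrt H\ge\ell\sqrt{C_1/\log4}$ when $C_1\ge1$. Since $\log M\ge C_1\ell$, we also have $\log(nH)\le3\ell+\log(C_1+2)$. For large enough $C_1$, the upper bound in (3) is at most $e^{-\ell}\le\varepsilon$.

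In the second range, $n\le M$. Thus
$$D^+\le\min\{n,\sqrt{6n\log M}\}\le\max\{2c_1,\sqrt{12c_1}\}\sqrt H\,\ell_0.$$
For small enough $c_1$, this gives $q^{D^+}\ge\sqrt\varepsilon$. The lower bound in (3) is then at least $c\sqrt\varepsilon-\varepsilon$, which exceeds $\varepsilon$ when $c_1$ is small enough. $\square$

### B.6 Proof of Theorem 4

Divide (10) by $1-\gamma$ and truncate after degree $j-1$. This approximates $1/(1-\gamma t)$ on $[0,1]$ within $2\sqrt H\,q^j/(1-q)\le2Hq^j$. Substitute $t=\theta\cdot h/\gamma$ and multiply by $\theta\cdot\alpha$. Every $f\in\mathcal F_0$ is then within $2Hq^j$ of a polynomial $g$ of degree at most $j$.

For a count vector $k$ of $n'$ samples, both $b_kg$ and $b_k$ have degree at most $n$. Applying (7) to $g$ and using Lemma 6 gives
$$e(k)\le4Hq^j+\zeta'(k),\qquad\zeta'(k)=\min\{1,C'\delta/p(k)\},$$
where $C'$ depends only on $n,m,\gamma$. Count vectors with $p(k)=0$ never occur. Put $\zeta'_x=\zeta'(k_x)$. By symmetry and (6),
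$$\mathbb E\zeta'_x\le\mathbb E\|\bar p-p\|_1+C'Q\,\mathbb E\delta\longrightarrow0,$$
uniformly over sources and profiles. By Lemma 9 and the first inequality in (4), the loss is at most
$$8H^2q^j+2\,\mathbb E\|\zeta'\|_w+2H\,\mathbb E\|\zeta\|_w.$$

It remains to bound the last two terms without using reach. Under any $(\pi,\theta)$, the probability of using $x$ at time $t$ is at most $|\mathcal A|(m|\mathcal A|)^t$ times its probability under uniform actions and uniform class weights. First uses at times $t\ge T$ have total discounted weight at most $H\gamma^T$. Hence
$$\mathbb E\|\zeta\|_w\le H\gamma^T+|\mathcal A|(m|\mathcal A|)^T\max_x\mathbb E\zeta_x,$$
and likewise for $\zeta'$. Let $M\to\infty$ and then $T\to\infty$.

The lower bound follows from Appendix B.4 with $n=j$, since $D^+\le j$ and the oracle there uses no samples. $\square$

### B.7 Proof of Theorem 5

*Upper bound.* We use Jackson's theorem in fixed dimension (Newman & Shapiro, 1964). A 1-Lipschitz function on the unit ball can be approximated uniformly within $C/(l+1)$ by a polynomial of total degree at most $l$. Lipschitz extension gives the same statement on $\Delta$.

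In (8), replace each $f_k$ by such a polynomial $g_k$ of degree at most $\lfloor D/2\rfloor$. Since $\sum_kb_k=1$ on $\Delta$, the integral changes by at most $C/D$. Also $\|g_k\|\le C$. Take $u=D/(2n)$. By Lemma 6 and (9),
$$\Big|\sum_k\pm\,b_kg_k\Big|\le Ce^{nu^2/2+uD/2}\quad\text{on }\Omega_u.$$
By Theorem 1, the expected supremum of its integral against $\nu$ is at most $(2n)^Ce^{-D^2/(8n)}$. Using (2), we obtain
$$\mathbb Ee_x\le\frac CD+(2n)^C\big(e^{-n/8}+M^{-1/12}\big).$$
For $n\le M^c$ with $c$ small enough, the second term is $O(1/n)$, and so is the bound on $\mathbb E\zeta_x$ in Lemma 9. The implied constants depend only on $m$. Since $D\le n$, Lemma 9 and (4) give the upper bound.

*Lower bound.* Choose $\varphi_0\in(0,\pi)$ with $\cos^2(\varphi_0/2)=R$. Integration by parts gives
$$\hat f_\lambda=\frac1{2\pi}\int_0^{\varphi_0}(\cos\varphi-\cos\varphi_0)\cos(\lambda\varphi)\,d\varphi=-\frac{\sin\varphi_0\cos(\lambda\varphi_0)}{2\pi\lambda^2}+O(\lambda^{-3}).$$
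Apply Lemma 10 with $d=l=\lfloor D^+\rfloor+l_0$, where the integer $l_0$ depends only on $R$. All frequencies lie between $l$ and $3l$. After multiplication by $\cos(\lambda\varphi_0)$, all main terms have the same sign. Moreover,
$$\cos^2(\lambda\varphi_0)+\cos^2((\lambda+1)\varphi_0)\ge1-|\cos\varphi_0|>0.$$
The terms with $|j|\le l/2$ therefore contribute at least $c_R/l$, for a constant $c_R>0$. All remainders together are $O(l^{-2})$. For large enough $l_0$, we get $\xi\ge c_R/(2l)$.

We may assume $n\le M^{1/4}$. Then (2) gives $D^+\le CD$, so $\xi\ge c_R'/D$. Also $M^{-1/2}\le M^{-1/4}/D$. For $M\ge M_R$, Lemma 10 yields $\mathcal E_R(n)\ge c_{\gamma,R}/D$. $\square$
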